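# What Replaces Compatibility: Inference on One Coefficient for an Arbitrary Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence intervals for one coefficient of a sparse linear model with Gaussian errors when nothing is assumed about the design. For each fixed design, we determine the minimax length up to powers of $\log n$ in the length and in the sparsity. The answer is a randomized best-subset residual of the covariate of interest, with its fluctuation measured by a Poincaré constant. The upper bound rests on a general fact: for any prior, there is a statistic of the data given which the smoothed posterior nearly satisfies a Poincaré inequality. We also show that the exact $\sqrt n$ rate holds when the covariate is not explained by any $s^2\log p$ other columns, and that this order is sharp. On some designs, Gaussian errors permit a polynomially faster rate than sub-Gaussian errors.

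## 1 Introduction

Confidence intervals for individual coefficients in high-dimensional regression became available with the de-biased lasso of Zhang & Zhang (2014), van de Geer, Bühlmann, Ritov & Dezeure (2014), and Javanmard & Montanari (2014). The setting is the linear model

$$Y = X\beta + Z\gamma + \epsilon, \tag{1}$$

where $\beta$ is a scalar and $\gamma\in\mathbb R^p$ has at most $s$ non-zero entries. These procedures inherit a compatibility condition from the lasso. Law & Ritov (2019) asked whether the statistical problem needs that condition, and used exponential weighting to show that it does not. Their design is still special, since $X$ is a sparse combination of the columns of $Z$ plus independent noise.

The known optimality results also concern special designs. Cai & Guo (2017), Javanmard & Montanari (2018), and Xie & Huang (2026) give worst-case rates over classes of Gaussian designs, while Collier, Comminges & Tsybakov (2017) treat the sequence model. Efficiency bounds for particular covariance matrices are found in van de Geer (2019). For a general design, the modulus of continuity determines the risk over a convex parameter set (Donoho (1994)). Over a union of convex sets, it does so only up to a factor depending on the number of sets (Cai & Low (2004)), which for (1) is $\sqrt{s\log p}$. Juditsky & Nemirovski (2026) give design-dependent upper bounds through polyhedral estimates. Thus the question behind that of Law & Ritov (2019) remains: *which property of a given design decides how well $\beta$ can be estimated?*

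We answer it with a constant $\kappa_s$, defined in (2) below. Let $\mathcal R_s$ be the minimax root mean squared error, which is also the order of the minimax length of a confidence interval. For every design and for some $L\asymp\log n$, we prove

$$\frac{c\,\sigma}{\kappa_{\lfloor s/L\rfloor}\,\log^{5/2} n}\;\le\;\mathcal R_s\;\le\;\frac{C\,\sigma\log n}{\kappa_{2s}}.$$

The constants are universal, $p$ is unrestricted, and the errors are independent $\mathcal N(0,\sigma^2)$ variables. We know of no earlier geometric characterization, valid for all designs, with less than a polynomial gap.

We complement this with an explicit condition for the exact $\sqrt n$ rate. As a by-product, the condition on the product of the two sparsities conjectured by Law & Ritov (2019) is not necessary.

### 1.1 Organization of the paper

Section 2 gives the notation, the design constant, and the assumptions. Section 3 contains a preliminary result on posteriors, the main theorem, and results for particular classes of designs. Section 4 discusses limitations. The proofs are collected in Section 5.

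## 2 Model

The vector $X\in\mathbb R^n$ and the matrix $Z\in\mathbb R^{n\times p}$ are deterministic and arbitrary, with $n\ge2$. Random designs may be treated conditionally. The minimax risk is

$$\mathcal R_s\triangleq\inf_{\hat\beta}\ \sup_{\beta\in\mathbb R,\ \|\gamma\|_0\le s}\big(\mathbb E(\hat\beta-\beta)^2\big)^{1/2}.$$

For fixed $\alpha\le1/8$, the minimax expected length of a $1-\alpha$ confidence interval is within constant factors of $\mathcal R_s$ (see Lemma 5.1).

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $c,C$ for universal positive constants. We set $1/0=\infty$. The symbols $G,G_0,G_1,\dots$ denote independent standard Gaussian vectors in $\mathbb R^n$, independent of the variables introduced before them. If $U$ has law $\nu$, then $\nu^\tau$ is the law of $U+\sqrt\tau G$, and $\nu_W$ is the conditional law of $U$ given $W$. Mutual information, Kullback–Leibler divergence, and total variation distance are $I$, $\mathrm{KL}$, and $\mathrm{TV}$. The best-subset residual of $X$ is

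$$r_m\triangleq\min_{\|u\|_0\le m}\|X-Zu\|.$$

**Definition 2.1.** The Poincaré constant $C_P(x)$ of a random vector $x$, or of its law, is the smallest constant such that

$$\operatorname{Var}f(x)\le C_P(x)\,\mathbb E\|\nabla f(x)\|^2$$

for all smooth $f$ whose derivatives grow at most polynomially.

We use the following standard facts: $\operatorname{Cov}(x)\preceq C_P(x)I_n$, $C_P(ax)=a^2C_P(x)$, $C_P(G)=1$, and $C_P(x+x')\le C_P(x)+C_P(x')$ for independent $x,x'$.

### 2.2 Motivation and the Design Constant

A two-point argument gives $\mathcal R_s\ge c\sigma/r_{2s}$. This misses the bias caused by many coefficients that are individually too small to detect. Describing that bias requires a random sparse vector. The mean square of the resulting residual $\xi$ is $\|\mathbb E\xi\|^2+\operatorname{tr}\operatorname{Cov}(\xi)$, and we replace the trace by a Poincaré constant.

**Definition 2.2.** The design constant at sparsity $s$ is given by

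$$\kappa_s^2\triangleq\inf\Big\{\|\mathbb E\xi\|^2+C_P(\xi+\rho G)\ :\ \xi=XB+ZV\Big\}. \tag{2}$$

The infimum is over $\rho>0$ and finitely valued random pairs $(B,V)\in\mathbb R\times\mathbb R^p$ with $\mathbb EB=1$ and $\|V\|_0\le s$.

The constant is non-increasing in $s$, and deterministic pairs show that $\kappa_s\le r_s$. It is bounded from above by exhibiting one random vector, and from below by inserting test functions into the Poincaré inequality.

For example, let $X=\mathbf 1$ and $Z=I_n$, so that $\beta$ is a mean observed with $s$ outliers, and suppose that $s$ divides $n$. Take $B=1$, split the coordinates into $s$ equal blocks, and let $V$ equal $-n/s$ at one random coordinate of each block. The blocks of $\xi$ are independent and centered, with norm at most $n/s$. A law on a ball of radius $\rho$, convolved with $\mathcal N(0,\rho^2I)$, has Poincaré constant at most $e^4\rho^2$ (Bardet, Gozlan, Malrieu & Zitt (2018)). By tensorization, $1/\kappa_s\ge cs/n$. This is the familiar contamination bias, which $r_s=\sqrt{n-s}$ does not see.

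### 2.3 Assumptions

The main theorem uses only the first two of the following assumptions.

**(A)** The errors satisfy $\epsilon\sim\mathcal N_n(0,\sigma^2I_n)$, with $\sigma>0$ known.

**(B)** The nuisance vector satisfies $\|\gamma\|_0\le s$, with $s$ known.

**(C)** There is a sequence $m$ with $m/(s^2\log(ep))\to\infty$ and $\liminf r_m^2/n>0$.

**Remark 2.3.** No bound is placed on the coefficients. Even under (C), the columns of $Z$ may have arbitrary exact or approximate linear dependencies.

## 3 Theoretical Results

### 3.1 Posteriors Without Bottlenecks

A Gaussian observation makes the posterior covariance small on average (Eldan (2020); El Alaoui & Montanari (2022)). This does not give concentration, because a posterior can be split between distant points in a data-dependent direction, as in the coding examples of Elder (2016). Decompositions into concentrated pieces are known in other settings (Austin (2018)), but we need pieces that can be selected from noisy data. We obtain them by discarding part of the observation.

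**Proposition 3.1.** *Let $U$ have a finitely supported law $\nu$ on $\mathbb R^n$, let $Y=U+\sigma G$, and put $\tau=500\sigma^2\lceil\log_2(40n)\rceil^2$. There is a finitely valued randomized function $W$ of $Y$ such that the following holds with probability at least $9/10$. Every set $A$ with $\nu_W(A)\ge1/20$ supports a law $\mu\ll\nu$ with*

$$C_P(\mu^\tau)\le2\tau\qquad\text{and}\qquad\mathrm{TV}\big(\mu^\tau,(\nu_W)^\tau\big)\le1/5.$$

The proof uses the information bottleneck functional of Tishby, Pereira & Bialek (1999). Its relation to concave envelopes and maximal correlation is as in Anantharam, Gohari, Kamath & Nair (2013). The new step is Lemma 5.2, which shows that one noisy observation suffices to halve this functional.

### 3.2 Inference on $\beta$

**Theorem 3.2.** *Consider the model (1) under (A) and (B). For every design:*

*(i) The minimax risk satisfies*

$$\mathcal R_s\le\frac{C\sigma\log n}{\kappa_{2s}}.$$

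*(ii) For every odd integer $L\ge3$,*

$$\mathcal R_{Ls}\ge\frac{\sigma}{96\,L^{5/2}\,n^{1/(2L)}\,\kappa_s}.$$

Taking the smallest odd $L\ge\max(3,\log n)$ gives the display in the introduction. Since $\mathcal R_s$ and $\kappa_s$ are monotone in $s$, the theorem identifies the sparsity exponent up to which a sequence of designs permits nearly parametric inference.

**Corollary 3.2.1.** *Fix $\sigma$, a number $a>0$, and any sequence of designs. The following are equivalent.*

*(i) For each $b\in(0,a)$, $\mathcal R_{\lfloor n^b\rfloor}\le n^{-1/2}(\log n)^{\mathcal O(1)}$.*

*(ii) For each $b\in(0,a)$, $\kappa_{\lfloor n^b\rfloor}\ge n^{1/2}(\log n)^{-\mathcal O(1)}$.*

**Remark 3.3.** The proofs use only that the parameter sets are closed under scalar multiplication, that sparsities add, and that the target is linear. They therefore apply to any linear functional of a sparse vector, and to linear functionals of a matrix with rank in place of sparsity.

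### 3.3 Explicit Conditions and Applications

We first give a condition under which no logarithm is lost. The estimator is a one-step correction with balancing weights, in the manner of Javanmard & Montanari (2014) and Hirshberg & Wager (2021).

Fix $m\ge6s$ with $r_m>0$, and let $M=\lfloor(m-2s)/(4s)\rfloor$. Let $X_0=X-Zu_0$ attain $r_{2s}$. Write $\mathcal A$ for the set of vectors $Zu$ with $\|u\|_0\le4s$ and $\|Zu\|\le1$, and put $\|w\|_*=\max_{a\in\mathcal A}w^\top a$. Let $w$ minimize

$$\|w\|^2+M\|w\|_*^2\quad\text{subject to}\quad w^\top X_0=1. \tag{3}$$

With $(\tilde\beta,\tilde\gamma)$ the least-squares estimator under $\|\gamma\|_0\le s$, define

$$\hat\beta\triangleq\tilde\beta+w^\top(Y-X\tilde\beta-Z\tilde\gamma).$$

**Theorem 3.4.** *Under (A) and (B), $\hat\beta-\beta=w^\top\epsilon+\Delta$, where*

$$\|w\|\le\frac1{r_m}\qquad\text{and}\qquad(\mathbb E\Delta^2)^{1/2}\le\frac{C\sigma}{r_m}\sqrt{\frac{s^2\log(ep)}{m}}.$$

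*If (C) also holds, then $\hat\beta\pm z_{\alpha/2}\,\sigma/r_m$ has length $\mathcal O(\sigma/\sqrt n)$ and asymptotic coverage at least $1-\alpha$, uniformly in $(\beta,\gamma)$.*

**Corollary 3.4.1.** *Suppose that $X=Z\delta+\eta$, where $\eta\sim\mathcal N_n(0,\sigma_\eta^2I_n)$ with $\sigma_\eta>0$, and $Z,\eta,\epsilon$ are independent. If $s\log(ep)=o(\sqrt n)$, then the interval above with $m=\lceil s\sqrt n\rceil$ is asymptotically valid. Its half-length is at most $(1+o_{\mathbb P}(1))z_{\alpha/2}\,\sigma/(\sigma_\eta\sqrt n)$, for any $Z$ and any $\delta$.*

Law & Ritov (2019) conjectured that, without further design conditions, the $\sqrt n$ rate requires $s\|\delta\|_0<n$ up to logarithms. The corollary shows that $\|\delta\|_0$ may be arbitrary when $\sigma_\eta$ is bounded away from zero.

The order $s^2\log p$ in (C) cannot be reduced.

**Proposition 3.5.** *Let $s\le n$ and $1\le m\le n/16$. There is a design with $p=n$ such that*

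$$\tfrac12\|(b,u)\|\le n^{-1/2}\|Xb+Zu\|\le\tfrac32\|(b,u)\|\quad\text{whenever }\|u\|_0\le m,$$

*and yet*

$$\mathcal R_s\ge\frac{\sigma}{12\sqrt n}\sqrt{\frac{s^2\log(1+n/s^2)}{m}}.$$

Take $s\le n^{1/2-c}$ and $s\ll m\ll s^2\log p$. This design satisfies the restricted eigenvalue condition (Bickel, Ritov & Tsybakov (2009), Section 4), but the $\sqrt n$ rate is impossible. Compatibility is therefore not sufficient either.

Finally, we apply Theorem 3.2 to a design on which every procedure that is valid for all sub-Gaussian errors is polynomially too slow.

**Proposition 3.6.** *Let $s,N\ge1$ be integers and $q=8s$. There is a design with $n\asymp q^2N^3$ and $\|X\|^2=n$ such that:*

*(i) $\kappa_{2s}\ge\sqrt n/(20q^2)$, and hence $\mathcal R_s\le C\sigma s^2\log(n)/\sqrt n$.*

*(ii) Every estimator has root mean squared error at least $\tfrac12\sigma\sqrt{N/n}$ for some $\beta$, some $\gamma$ with $\|\gamma\|_0\le1$, and some error law satisfying $\mathbb Ee^{t^\top\epsilon}\le e^{\sigma^2\|t\|^2}$ for all $t$.*

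For polylogarithmic $s$, the two rates are $n^{-1/2}$ and $n^{-1/3}$ up to logarithms. The dimension $p$ is nearly exponential in this example. Its proof also shows that the Poincaré constant in (2) cannot be replaced by the largest eigenvalue of the covariance or by a sub-Gaussian constant.

## 4 Discussions

Theorem 3.2 reduces the difficulty of inference under an arbitrary design to one question: can a random sparse combination of the columns of $Z$ match $X$ on average while its smoothed law has no bottleneck?

There are three limitations. First, the characterization loses powers of $\log n$, so it does not give the efficient variance. We do not know how much of this loss is necessary. Second, the estimator in Theorem 3.2 comes from a minimax theorem, and we give no efficient algorithm for it, for $\kappa_s$, or for (3). Third, Theorem 3.2(i) uses the value of $\sigma$. Proposition 3.6 shows that it cannot be extended to all sub-Gaussian error vectors, but the case of Gaussian errors with unknown variance remains open.

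## 5 Appendix

### 5.1 Proof of Results

#### 5.1.1 Proof of the Equivalence of Risks

We use the sample splitting device of Nemirovski (2000). If $Y=U+\sigma G$ and $\bar G$ is the mean of $G_1,\dots,G_m$, then

$$Y_i=Y+\sigma\sqrt m\,(G_i-\bar G),\qquad i=1,\dots,m, \tag{4}$$

are independent $\mathcal N_n(U,m\sigma^2I_n)$ vectors given $U$.

**Lemma 5.1.** *Suppose that a randomized estimator satisfies $\mathbb P(|\hat\beta-\beta|>t)\le1/4$ for all parameters obeying (B). Then there is a randomized estimator $\check\beta$ with*

$$\mathbb P\big(|\check\beta-\beta|>2t\sqrt m\big)\le9e^{-m/8}$$

*for all such parameters and all integers $m\ge1$. In particular, $\mathcal R_s\le Ct$.*

*Proof.* For each $k$, form $k$ copies by (4), and let $T_k$ be a median of the values $\sqrt k\,\hat\beta(Y_i/\sqrt k)$. The parameter set is a cone, so each value is within $t\sqrt k$ of $\beta$ with probability at least $3/4$. By Hoeffding's inequality, the interval $J_k=[T_k-t\sqrt k,\,T_k+t\sqrt k]$ misses $\beta$ with probability at most $e^{-k/8}$.

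Let $\check\beta$ be the midpoint of $\bigcap_{k\ge k_0}J_k$, for the smallest $k_0$ making this set non-empty. If every $J_k$ with $k\ge m$ contains $\beta$, then both $\beta$ and $\check\beta$ lie in $J_m$. A union bound gives the claim. Averaging over the randomization does not increase the mean squared error. $\square$

Chebyshev's inequality and the lemma give $1-\alpha$ intervals of length $C\mathcal R_s\sqrt{\log(1/\alpha)}$. Conversely, for $\alpha\le1/8$, the midpoint of an interval with expected length at most $\ell$ satisfies the hypothesis of the lemma with $t=4\ell$.

#### 5.1.2 Proof of Proposition 3.1

Let $U\sim\nu$ be finitely supported. For a finitely valued $W$ jointly distributed with $U$, define

$$g_{\tau,\lambda}(W)\triangleq I(W;U+\sqrt\tau G)-\lambda I(W;U),\qquad\Gamma_{\tau,\lambda}(\nu)\triangleq\sup_Wg_{\tau,\lambda}(W).$$

The quantity $\Gamma_{\tau,\lambda}(\nu)$ is non-negative, and it is non-increasing in $\tau$ by data processing.

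Let $\Phi(\nu)=\lambda H(\nu)-h(\nu^\tau)$, where $H$ and $h$ are the discrete and differential entropies. Then $g_{\tau,\lambda}(W)=\mathbb E\Phi(\nu_W)-\Phi(\nu)$. Hence $\Gamma_{\tau,\lambda}=\hat\Phi-\Phi$, where $\hat\Phi$ is the concave envelope of $\Phi$ on the simplex of laws on the support of $\nu$. Since $\Phi$ is continuous, Carathéodory's theorem shows that the supremum is attained. Concavity of $\hat\Phi$ gives, for every $W$,

$$\mathbb E\,\Gamma_{\tau,\lambda}(\nu_W)\le\Gamma_{\tau,\lambda}(\nu)-g_{\tau,\lambda}(W). \tag{5}$$

We also use the decay of entropy along the Ornstein–Uhlenbeck semigroup (Bakry, Gentil & Ledoux (2014), Chapter 5). For any random vector $x$ and $\lambda\in(0,1)$,

$$\mathrm{KL}\big(\sqrt\lambda\,x+\sqrt{1-\lambda}\,G\ \big\|\ G\big)\le\lambda\,\mathrm{KL}(x\,\|\,G). \tag{6}$$

**Lemma 5.2.** *Let $\lambda\in(0,1)$, $\tau,\tau_0>0$, and $\tau'=\tau+\tau_0/\lambda$. There is a finitely valued randomized function $W'$ of $\tilde Y=U+\sqrt{\tau_0}\,G_0$ such that*

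$$\mathbb E\,\Gamma_{\tau',\lambda}(\nu_{W'})\le\tfrac12\Gamma_{\tau,\lambda}(\nu).$$

*Proof.* If $\Gamma_{\tau',\lambda}(\nu)\le\frac12\Gamma_{\tau,\lambda}(\nu)$, take $W'$ constant. Otherwise, let $W$ attain $\Gamma_{\tau',\lambda}(\nu)$, with $(U,W)$ independent of $G_0$. Using fresh randomness, draw $W'$ from the conditional law of $W$ given $\tilde Y$. Then $(W',\tilde Y)$ and $(W,\tilde Y)$ have the same law. Put

$$y=U+\sqrt\tau\,G,\qquad D=\sqrt{\tau_0/\lambda}\,\big(\sqrt\lambda\,G_0+\sqrt{1-\lambda}\,G_1\big).$$

The vector $y+D$ equals $\tilde Y$ plus independent noise, and its total noise variance is $\tau'$. Therefore,

$$I(W;U+\sqrt{\tau'}G)=I(W';y+D)\le I(W';y)+I(W';D\mid y).$$

Since $G$ is independent of $(W',U,D)$,

$$I(W';D\mid y)\le I(W',U,G;D)=I(W',U;D)\le\lambda\,I(W',U;G_0).$$

The last step is (6), applied conditionally on $(W',U)$. Next, $U$ is independent of $G_0$, and $W'$ depends on the pair only through $\tilde Y$. Thus

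$$I(W',U;G_0)=I(W';\tilde Y)-I(W';U)=I(W;\tilde Y)-I(W';U)\le I(W;U)-I(W';U).$$

Combining the last three displays,

$$g_{\tau,\lambda}(W')\ge g_{\tau',\lambda}(W)=\Gamma_{\tau',\lambda}(\nu)>\tfrac12\Gamma_{\tau,\lambda}(\nu).$$

The claim follows from (5) and monotonicity in $\tau$. $\square$

**Lemma 5.3.** *If $\mu$ is finitely supported and $\Gamma_{\tau,1/2}(\mu)=0$, then $C_P(\mu^\tau)\le2\tau$.*

*Proof.* Let $U\sim\mu$, $y=U+\sqrt\tau G$, and $\mathbb E\phi(U)=0$. Define $W=\pm1$ with conditional probabilities $(1\pm a\phi(U))/2$. As $a\to0$,

$$I(W;U)=\tfrac{a^2}2\,\mathbb E\phi(U)^2+\mathcal O(a^4),\qquad I(W;y)=\tfrac{a^2}2\,\mathbb E\big(\mathbb E[\phi(U)\mid y]\big)^2+\mathcal O(a^4).$$

By hypothesis, the map $\phi\mapsto\mathbb E[\phi(U)\mid y]$ therefore has squared norm at most $1/2$ on centered functions. The same holds for its adjoint, so $\operatorname{Var}\mathbb E[f(y)\mid U]\le\frac12\operatorname{Var}f(y)$. The law of total variance and the Gaussian Poincaré inequality now give

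$$\operatorname{Var}f(y)\le2\,\mathbb E\operatorname{Var}(f(y)\mid U)\le2\tau\,\mathbb E\|\nabla f(y)\|^2.\qquad\square$$

*Proof of Proposition 3.1.* Let $\lambda=1/500$, $m=\lceil\log_2(40n)\rceil$, $\tau_0=m\sigma^2$, and $\tau_i=i\tau_0/\lambda$ for $i\ge1$. Then $\tau_m=\tau$. Form $Y_1,\dots,Y_m$ by (4).

Let $W_1$ be a support point of $\nu$ nearest to $Y_1$. Since $\|U-W_1\|\le2\|U-Y_1\|$,

$$\mathbb E\,\Gamma_{\tau_1,\lambda}(\nu_{W_1})\le I(U;U+\sqrt{\tau_1}G\mid W_1)\le\frac{\mathbb E\|U-W_1\|^2}{2\tau_1}\le2\lambda n.$$

For $i=2,\dots,m$, the noise in $Y_i$ is independent of $(U,W_1,\dots,W_{i-1})$. We obtain $W_i$ by applying Lemma 5.2, with observation $Y_i$, to each of the finitely many posteriors given $(W_1,\dots,W_{i-1})$. For $W=(W_1,\dots,W_m)$, this yields

$$\mathbb E\,\Gamma_{\tau,\lambda}(\nu_W)\le4\lambda n2^{-m}\le\lambda/10.$$

Hence $\Gamma_{\tau,\lambda}(\nu_W)\le\lambda$ with probability at least $9/10$.

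Fix such a posterior $\pi$ and a set $A$ with $\pi(A)\ge1/20$. Let $U\sim\pi$, $y=U+\sqrt\tau G$, and $S=\mathbf 1_A(U)$. Conditionally on $S$, let $T$ attain $\Gamma_{\tau,1/2}(\pi_S)$. By (5) and Lemma 5.3, each law $(\pi_{S,T})^\tau$ has Poincaré constant at most $2\tau$.

The attained value is non-negative, so $I(T;U\mid S)\le2I(T;y\mid S)$. It follows that

$$I(S,T;y)\le\lambda+\lambda I(S,T;U)\le\lambda+\lambda\log2+2\lambda I(S,T;y).$$

Thus $\mathbb E\,\mathrm{KL}((\pi_{S,T})^\tau\,\|\,\pi^\tau)=I(S,T;y)\le2\lambda$. Since $\mathbb P(S=1)\ge1/20$, some conditional law $\mu=\pi_{1,t}$ satisfies $\mathrm{KL}(\mu^\tau\|\pi^\tau)\le40\lambda$. Pinsker's inequality gives $\mathrm{TV}(\mu^\tau,\pi^\tau)\le1/5$. $\square$

#### 5.1.3 Proof of Theorem 3.2(i)

We use the minimax theorem in the following form (Le Cam (1986), Chapter 2). Consider a dominated experiment with a compact metric action space and a bounded loss that is lower semicontinuous in the action. Then the minimax risk over randomized rules equals the supremum of the Bayes risks over finitely supported priors.

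We may assume that $\kappa_{2s}>0$. Then $r_{2s}>0$, so the mean $U=X\beta+Z\gamma$ determines $\beta$. Take $\tau$ from Proposition 3.1, put $t=6\sqrt\tau/\kappa_{2s}$, and use the loss $\mathbf 1\{|a-\beta|>t\}$ for $a\in[-\infty,\infty]$. By Lemma 5.1, it suffices to show that every finitely supported prior has Bayes risk at most $1/5$.

Construct $W$ by Proposition 3.1, and estimate $\beta$ by a median $\beta_W$ of its posterior given $W$. Suppose that the conclusion of the proposition holds and that $\nu_W(\beta>\beta_W+t)\ge1/20$. We obtain laws $\mu_0$ on $\{\beta\le\beta_W\}$ and $\mu_1$ on $\{\beta>\beta_W+t\}$ with

$$C_P(\mu_i^\tau)\le2\tau,\qquad\mathrm{TV}(\mu_0^\tau,\mu_1^\tau)\le2/5.$$

Let $d$ be the distance between their means. Chebyshev's inequality along the line through the means gives $\mathrm{TV}(\mu_0^\tau,\mu_1^\tau)\ge1-16\tau/d^2$. Hence $d^2\le27\tau$.

Draw $U_i=X\beta_i+Z\gamma_i\sim\mu_i$ independently, and let $b=\mathbb E(\beta_1-\beta_0)>t$. The choices $\xi=(U_1-U_0)/b$ and $\rho=\sqrt{2\tau}/b$ are admissible in (2) at sparsity $2s$. Therefore,

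$$\kappa_{2s}^2\le\frac{27\tau+4\tau}{t^2}=\frac{31}{36}\,\kappa_{2s}^2,$$

which is a contradiction. The same argument applies to $\{\beta<\beta_W-t\}$. The Bayes risk is thus at most $1/10+2/20=1/5$. $\square$

#### 5.1.4 Proof of Theorem 3.2(ii)

We add $L$ independent copies of $\xi$ and vary their weights so that the first power sum changes while the next $L-1$ stay fixed. The expansion below uses the construction of Stein kernels from a Poincaré inequality, due to Courtade, Fathi & Pananjady (2019) and iterated by Fathi (2021).

**Lemma 5.4.** *Let $\xi$ be finitely valued and let $x=\xi+\rho G$ satisfy $C_P(x)\le k^2$. There are tensors $A_1=\mathbb E\xi,A_2,\dots,A_L$ and a tensor field $K$, with $\mathbb E\|K(x)\|^2\le nk^{2L+2}$, such that*

$$\mathbb E\langle\xi,F(x)\rangle=\sum_{j=1}^L\langle A_j,\mathbb E\nabla^{j-1}F(x)\rangle+\mathbb E\langle K(x),\nabla^LF(x)\rangle$$

*for every smooth $F:\mathbb R^n\to\mathbb R^n$ with bounded derivatives of all orders.*

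*Proof.* If $\phi(x)$ is centered and square integrable, then

$$|\mathbb E\,\phi(x)f(x)|\le k\|\phi\|_{L^2}\|\nabla f\|_{L^2}.$$

The Riesz representation theorem gives a vector field $b$ with $\|b\|_{L^2}\le k\|\phi\|_{L^2}$ and $\mathbb E\,\phi f=\mathbb E\langle b,\nabla f\rangle$ for all test functions $f$.

Start from $K_1(x)=\mathbb E[\xi\mid x]$. Given $K_j$, put $A_j=\mathbb EK_j$, and apply this representation to each coordinate of $K_j-A_j$. We obtain $K_{j+1}$ with $\mathbb E\|K_{j+1}\|^2\le k^2\,\mathbb E\|K_j-A_j\|^2$ and

$$\mathbb E\langle K_j,\nabla^{j-1}F\rangle=\langle A_j,\mathbb E\nabla^{j-1}F\rangle+\mathbb E\langle K_{j+1},\nabla^jF\rangle.$$

Since $\mathbb E\|K_1-A_1\|^2\le\operatorname{tr}\operatorname{Cov}(\xi)\le nk^2$, we may take $K=K_{L+1}$. $\square$

**Lemma 5.5.** *For odd $L\ge3$, there is a smooth path $z:[0,1/(16L)]\to[-L/2,L/2]^L$ with*

$$\sum_i|\dot z_i|\le4,\qquad\sum_i\dot z_i=1,\qquad\sum_i\dot z_iz_i^{j-1}=0\quad(2\le j\le L).$$

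*Proof.* Write $L=2J+1$ and index the coordinates by $|i|\le J$. Let $\ell_i(z)=\prod_{l\ne i}z_l/(z_l-z_i)$. Lagrange interpolation gives $\sum_i\ell_i(z)P(z_i)=P(0)$ for polynomials $P$ of degree less than $L$.

Let $\omega=1/(4L)$ and consider the cube $\max_i|z_i-i|\le\omega$. There, $|z_l|\le(1+\omega)|l|$ for $l\neq0$, and $|z_l-z_i|\ge(1-2\omega)|l-i|$. Also, $((1+\omega)/(1-2\omega))^L\le3$. Hence $|\ell_0|\le3$ and, for $i\ne0$,

$$|\ell_i|\le\frac{3\omega\,(J!)^2}{|i|\,(J+i)!\,(J-i)!}\le3\omega.$$

Thus $\sum_i|\ell_i|\le4$ on the cube. The solution of $\dot z_i=\ell_i(z)$ with $z_i(0)=i$ stays in the cube until time $\omega/4$ and has the stated properties. $\square$

*Proof of Theorem 3.2(ii).* Fix $k>\kappa_s$, and choose $(B,V)$ and $\rho$ for which the objective in (2) is at most $k^2$. Then $\|\mathbb E\xi\|\le k$ and $\rho\le k$. Let $(B_i,V_i,\xi_i)$ be $L$ independent copies, and put $x_i=\xi_i+\rho G_i$. Define

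$$a=\frac{\sigma}{2kL^{3/2}n^{1/(2L)}},\qquad c_i=az_i(\theta).$$

Conditionally on the copies, $\sum_ic_i\xi_i+\sigma G$ follows (1) with $\beta=\sum_ic_iB_i$ and an $Ls$-sparse nuisance vector.

Let $\hat\beta$ have maximal root mean squared error $R<\infty$ at sparsity $Ls$. Truncating it to a bounded interval that contains all these values of $\beta$ does not increase its loss at them. We may therefore assume that $\hat\beta$ is bounded. Since $\mathbb EB_i=1$, the function $\psi(\theta)=\mathbb E\,\hat\beta(\sum_ic_i\xi_i+\sigma G)$ satisfies

$$\Big|\psi(\theta)-\sum_ic_i\Big|\le R. \tag{7}$$

Fix $\theta$ and let $\sigma_0^2=\sigma^2-\rho^2\sum_ic_i^2$. We have $\rho^2\sum_ic_i^2\le k^2a^2L^3/4\le\sigma^2/16$, so $\sigma_0\ge\sigma/2$. Put $f(u)=\mathbb E\hat\beta(u+\sigma_0G)$ and $S=\sum_ic_ix_i$. The Hermite expansion gives

$$\operatorname{Var}\hat\beta(u+\sigma_0G)=\sum_{j\ge1}\frac{\sigma_0^{2j}}{j!}\|\nabla^jf(u)\|^2.$$

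The total noise in $S+\sigma_0G$ has variance $\sigma^2$, so the left side at $u=S$ has mean at most $R^2$. Hence

$$\mathbb E\|\nabla^jf(S)\|^2\le j!\,\sigma_0^{-2j}R^2. \tag{8}$$

Differentiating $\psi$ and then splitting the noise gives $\psi'(\theta)=a\sum_i\dot z_i\,\mathbb E\langle\xi_i,\nabla f(S)\rangle$. Apply Lemma 5.4 in the variable $x_i$, conditionally on the other copies:

$$\mathbb E\langle\xi_i,\nabla f(S)\rangle=\sum_{j=1}^Lc_i^{j-1}\langle A_j,\mathbb E\nabla^jf(S)\rangle+c_i^L\,\mathbb E\langle K(x_i),\nabla^{L+1}f(S)\rangle.$$

By Lemma 5.5, the terms with $2\le j\le L$ cancel in the sum over $i$. Cauchy–Schwarz and (8) give

$$|\psi'(\theta)|\le\frac{ak}{\sigma_0}\,R\left[1+4\Big(\frac{aLk}{2\sigma_0}\Big)^L\sqrt{n\,(L+1)!}\right]\le5R.$$

Here we used $ak/\sigma_0\le L^{-3/2}n^{-1/(2L)}$ and $(L+1)!\le(4L)^L$.

Thus $\psi$ changes by at most $R$ along the path, while $\sum_ic_i$ changes by $a/(16L)$. By (7), $3R\ge a/(16L)$. Letting $k\downarrow\kappa_s$ completes the proof. $\square$

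#### 5.1.5 Proof of the Applications

*Proof of Theorem 3.4.* Let $d$ be the minimum in (3). The first-order condition says that $w+M\|w\|_*\bar a$ is a multiple of $X_0$, for some $\bar a\in\operatorname{conv}\mathcal A$ with $w^\top\bar a=\|w\|_*$. Taking the inner product with $w$ shows that the multiple is $d$.

Following Maurey's argument (Pisier (1981)), draw independent $a_1,\dots,a_M\in\mathcal A$ with mean $\bar a$. Since $2s+4sM\le m$,

$$r_m^2\le\mathbb E\Big\|X_0-\frac{\|w\|_*}{d}\sum_ia_i\Big\|^2\le\frac{\|w\|^2+M\|w\|_*^2}{d^2}=\frac1d.$$

Hence $\|w\|\le1/r_m$ and $\|w\|_*\le1/(r_m\sqrt M)$.

Let $e=X(\beta-\tilde\beta)+Z(\gamma-\tilde\gamma)$. Then $\Delta=w^\top(e-(\beta-\tilde\beta)X_0)$. The vector in parentheses is a combination of at most $4s$ columns of $Z$. Its norm is at most $2\|e\|$, because $\|e\|\ge|\beta-\tilde\beta|\,r_{2s}$. Thus $|\Delta|\le2\|e\|/(r_m\sqrt M)$.

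The least-squares inequality gives $\|e\|\le2\max_{|S|\le2s}\|P_S\epsilon\|$, where $P_S$ projects onto the span of $(X,Z_S)$. A union bound for chi-squared variables yields $\mathbb E\|e\|^2\le C\sigma^2s\log(ep)$. Since $M\ge m/(10s)$, the bound on $\Delta$ follows. Under (C), $\Delta=o_{\mathbb P}(\sigma/r_m)$ uniformly, which gives the coverage. $\square$

*Proof of Corollary 3.4.1.* We have $m/(s^2\log(ep))\to\infty$ and $m\log(ep)=o(n)$. If $Q_S$ projects onto the span of $(Z\delta,Z_S)$, then

$$r_m^2\ge\|\eta\|^2-\max_{|S|\le m}\|Q_S\eta\|^2=n\sigma_\eta^2(1-o_{\mathbb P}(1)).$$

Apply Theorem 3.4 conditionally on $(X,Z)$. $\square$

*Proof of Proposition 3.5.* Take $X=\mathbf 1$ and $Z_j=\sqrt n\,e_j+\mathbf 1/(4\sqrt m)$. For $\|u\|_0\le m$, we have $Xb+Zu=\sqrt n\,u+b'\mathbf 1$ with $|b'-b|\le\|u\|/4$. Moreover, $|\mathbf 1^\top u|\le\sqrt n\|u\|/4$. Thus $n^{-1}\|Xb+Zu\|^2$ lies between $3/4$ and $5/4$ times $\|(b',u)\|^2$, which proves the first claim.

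For the second, we use the usual sparse mixture (cf. Baraud (2002)). Let $\theta^2=\sigma^2\log(1+n/s^2)$, and let $S,S'$ be independent uniform subsets of size $s$. Put $\gamma=\theta\mathbf 1_S/\sqrt n$ and $\beta=-s\theta/(4\sqrt{mn})$, so that the mean is $\theta\mathbf 1_S$. The likelihood ratio of this mixture against the zero parameter has second moment

$$\mathbb E\exp\big(\theta^2|S\cap S'|/\sigma^2\big)\le(1+1/s)^s\le e,$$

by comparison of sampling with and without replacement. An estimator with maximal root mean squared error $R$ therefore has mean at most $\sqrt e\,R$ in absolute value under the mixture. Hence $|\beta|\le(1+\sqrt e)R\le3R$. $\square$

*Proof of Proposition 3.6.* We construct the design with $\|X\|^2=N$. Multiplying it by $\sqrt{n/N}$ gives the statement.

Let $d_z=e_z-\mathbf 1/q\in\mathbb R^q$ for $1\le z\le q$. A block consists of a header in $\mathbb R^q$ and $q$ compartments, each a copy of $(\mathbb R^q)^{N^2}$. A *word with label $z$* has header $d_z$, an arbitrary sequence $(d_{j_1},\dots,d_{j_{N^2}})$ in compartment $z$, and zeros elsewhere. Let $\mathbb R^n$ consist of one coordinate followed by $N$ blocks. Take $X=(\sqrt N,0,\dots,0)$. The columns of $Z$ are all vectors with first coordinate $\sqrt N$ and a word in each block.

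For (i), suppose that some $\xi=XB+ZV$ with $\|V\|_0\le q/4$ has objective at most $k^2$ in (2), where $k=\sqrt N/(20q^2)$. Let $T=\sum_jV_j$. The first coordinate gives $|1+\mathbb ET|\le k/\sqrt N$, so $|\mathbb ET|\ge1/2$.

Fix a block. Let $T_z$ be the sum of the $V_j$ over columns with label $z$ in this block, and let $\xi_z$ be compartment $z$ of $\xi$. In each of the $N^2$ parts of $\xi_z$, at least half of the coordinates equal $-T_z/q$. Therefore,

$$\|\xi_z\|^2\ge\frac{N^2T_z^2}{2q}. \tag{9}$$

At most $q/4$ labels are used at a time, so at least $q/2$ labels satisfy $\mathbb P(\xi_z=0)\ge1/2$. For such a label, put $v=\mathbb E\|\xi_z\|^2$. Apply the Poincaré inequality to the squared norm of compartment $z$ of $\xi+\rho G$, and use $\rho\le k$:

$$v^2/2\le\operatorname{Var}\|\xi_z\|^2\le4k^2(v+k^2qN^2).$$

Hence $v\le11k^2N\sqrt q$, and (9) gives $|\mathbb ET_z|\le1/(4q)$. Coordinate $z$ of the header is $T_z-T/q$, so its mean is at least $1/(4q)$ in absolute value. Summing over these labels and over the blocks gives $\|\mathbb E\xi\|^2\ge N/(32q)>k^2$, a contradiction. The bound on $\mathcal R_s$ follows from Theorem 3.2(i).

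For (ii), let $J$ be a uniformly chosen column and put $\zeta=Z_J-X$. The $d_z$ average to zero and have norm at most one. Hoeffding's lemma, applied first given the labels and then to the labels, yields $\mathbb Ee^{t^\top\zeta}\le e^{\|t\|^2/2}$. Now

$$\sigma X+\sigma(\zeta+G)=\sigma Z_J+\sigma G.$$

The left side follows (1) with $\beta=\sigma$, $\gamma=0$, and an admissible error law. The right side is a mixture of Gaussian models with $\beta=0$ and $\|\gamma\|_0=1$. No estimator has root mean squared error below $\sigma/2$ in all of these models. $\square$

## References

Anantharam, V., Gohari, A., Kamath, S., & Nair, C. (2013). On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.

Austin, T. (2018). Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS, 128*, 1–119.

Bakry, D., Gentil, I., & Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

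Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli, 8*, 577–606.

Bardet, J.-B., Gozlan, N., Malrieu, F., & Zitt, P.-A. (2018). Functional inequalities for Gaussian convolutions of compactly supported measures: Explicit bounds and dimension dependence. *Bernoulli, 24*, 333–353.

Bickel, P. J., Ritov, Y., & Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist., 37*, 1705–1732.

Cai, T. T. & Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Ann. Statist., 45*, 615–646.

Cai, T. T. & Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist., 32*, 552–576.

Collier, O., Comminges, L., & Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist., 45*, 923–958.

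Courtade, T. A., Fathi, M., & Pananjady, A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist., 55*, 777–790.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist., 22*, 238–270.

El Alaoui, A. & Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory, 68*, 7423–7426.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields, 176*, 737–755.

Elder, S. (2016). Challenges in Bayesian adaptive data analysis. arXiv:1604.02492.

Fathi, M. (2021). Higher-order Stein kernels for Gaussian approximation. *Studia Math., 256*, 241–258.

Hirshberg, D. A. & Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist., 49*, 3206–3227.

Javanmard, A. & Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res., 15*, 2869–2909.

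Javanmard, A. & Montanari, A. (2018). Debiasing the lasso: Optimal sample size for Gaussian designs. *Ann. Statist., 46*, 2593–2622.

Juditsky, A. & Nemirovski, A. (2026). Recovering linear images of sparse signals from indirect observations. arXiv:2609.06182.

Law, M. & Ritov, Y. (2019). Inference without compatibility. arXiv:1903.06295.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Nemirovski, A. (2000). Topics in non-parametric statistics. *École d'Été de Probabilités de Saint-Flour XXVIII*. Springer.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5.

Tishby, N., Pereira, F. C., & Bialek, W. (1999). The information bottleneck method. *Proc. 37th Allerton Conference*, 368–377.

van de Geer, S. (2019). On the asymptotic variance of the debiased Lasso. *Electron. J. Statist., 13*, 2970–3008.

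van de Geer, S., Bühlmann, P., Ritov, Y., & Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist., 42*, 1166–1202.

Xie, J. & Huang, D. (2026). Linear functional testing with general loadings in sparse regression: Separation rates and computational barriers. arXiv:2605.21360.

Zhang, C.-H. & Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. Ser. B, 76*, 217–242.
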